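\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\M}{\mathbb{M}}

\begin{document}

\title{\textbf{\Large A short proof of weak convergence for a copula-based measure of tail asymmetry}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kato, Yoshiba and Eguchi that the normalized sample analogue of their measure of tail asymmetry converges weakly to a Gaussian process.
Up to a factor tending to one, this process is a normalized sum of independent terms, each of which takes three values and is a reverse martingale in the index.
The finite-dimensional limits follow from one product of indicators, with no matrix calculation.
Convergence of the paths, which the original argument does not address, follows from Doob's inequality.
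No functional central limit theorem, tightness criterion or functional delta method is used.
\end{abstract}

\section{Introduction}

When two quantities are observed together, a joint fall and a joint rise need not be equally likely.
Copulas are a natural language for this asymmetry because they separate dependence from the margins (see, e.g., Joe, 2014).
To judge whether an asymmetry seen in data is real, one needs a measure of it and the limiting distribution of an estimator.

Several such measures are available, including those of Rosco and Joe (2013) and Krupskii (2017).
Kato et al.\ (2020) introduced the logarithm of the ratio of the upper and lower tail probabilities.
Their main asymptotic result, Theorem~4, states that its normalized sample analogue converges weakly to a Gaussian process, and their asymptotic intervals and tests rest on this result.
Their proof computes the moments of the empirical tail probabilities and applies the multivariate delta method, which identifies the finite-dimensional limits.
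Koike et al.\ (2024) gave finite-dimensional limits for a more general measure comparing two copulas.

The purpose of this paper is to prove the theorem of Kato et al.\ (2020) more simply.
The proof has three steps:
the mean value theorem removes the logarithm;
one product of indicators gives the covariance;
Doob's inequality controls the paths between the points of a grid.

The devices themselves are classical.
Linearizing before computing variances is the influence-function form of the delta method (van der Vaart, 1998, Chapter~20).
It is well known that an empirical distribution function divided by its mean is a reverse martingale (Shorack and Wellner, 1986, Chapter~3).
Reeve (2024) combined a related reverse martingale with Doob's inequality in a short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality.
The idea that finite-dimensional convergence of martingales can be upgraded to convergence of paths appears in Loynes (1976) and Aldous (1989).
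Our contribution is to combine these ideas into a short and complete proof for the present measure.
The forms of them that we need are proved below.

Section~\ref{sec:def} recalls the measure and describes the limiting process.
Section~\ref{sec:main} introduces the martingale and states the theorem.
Section~\ref{sec:comp} sets the proof beside the other available arguments, and Section~\ref{sec:disc} comments on its scope.
The proofs are written out in the Supplementary Material at the end.

In what follows, $C$ is an arbitrary bivariate copula and $\overline{C}(u_1,u_2)=1-u_1-u_2+C(u_1,u_2)$.
We write $\bar u=1-u$ and $u\vee v=\max(u,v)$, and $\bm{1}(\cdot)$ denotes an indicator.

\section{Definition and basic properties} \label{sec:def}

Let $(U_{1i},U_{2i})$, $i=1,2,\ldots$, be independent observations from $C$.
For $0<u\le 0.5$, the indicators of the lower-left and upper-right squares are
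$$
L_i(u)=\bm{1}(U_{1i}\le u,\ U_{2i}\le u), \qquad R_i(u)=\bm{1}(U_{1i}\ge \bar u,\ U_{2i}\ge \bar u).
$$
Their means $p_L(u)=C(u,u)$ and $p_U(u)=\overline{C}(\bar u,\bar u)$ are continuous and non-decreasing in $u$.
A lower square and an upper square can meet only at $(0.5,0.5)$, and we discard the null event that an observation equals this point.

\begin{defi}[Kato et al., 2020]
Put $T_L(u)=n^{-1}\sum_{i=1}^n L_i(u)$ and $T_U(u)=n^{-1}\sum_{i=1}^n R_i(u)$.
The measure of tail asymmetry, its sample analogue and the normalized error are
$$
\alpha(u)=\log\frac{p_U(u)}{p_L(u)}, \qquad
\hat\alpha(u)=\log\frac{T_U(u)}{T_L(u)}, \qquad
\A_n(u)=\sqrt n\,\{\hat\alpha(u)-\alpha(u)\}.
$$
By convention, $\log(x/0)=\infty$ and $\log(0/x)=-\infty$ for $x>0$, and $\log(0/0)=0$.
\end{defi}

The covariance function in their Theorem~4 is
\begin{equation}
\sigma(u,v)=\frac{p_L(u\vee v)+p_U(u\vee v)}{p_L(u\vee v)\,p_U(u\vee v)}=\tau(u\vee v),
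\qquad \tau(u)=\frac{1}{p_L(u)}+\frac{1}{p_U(u)}. \label{eq:cov}
\end{equation}
The variance $\sigma(u,u)$ is defined precisely on the set
$$
I=\{u\in(0,0.5] : p_L(u)>0,\ p_U(u)>0\},
$$
so $I$ is the index set of the theorem.
Apart from the vacuous case in which it is empty, $I$ is an interval $(u_0,0.5]$.
It is all of $(0,0.5]$ when the tail probabilities are positive.

The function $\tau$ is continuous and non-increasing on $I$, and hence $\tau(u\vee v)=\min\{\tau(u),\tau(v)\}$.
Thus, for a standard Brownian motion $W$,
$$
\A(u)=W(\tau(u)), \qquad u\in I,
$$
is a centered Gaussian process with continuous paths and covariance function (\ref{eq:cov}).

\section{Weak convergence of the sample analogue} \label{sec:main}

\subsection{A linear version of $\A_n(u)$}

The simplification comes from dividing each indicator by its mean before any moment is computed.

\begin{defi}
For $u\in I$, let
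$$
\xi_i(u)=\frac{R_i(u)}{p_U(u)}-\frac{L_i(u)}{p_L(u)}, \qquad
\M_n(u)=\frac{1}{\sqrt n}\sum_{i=1}^n \xi_i(u).
$$
\end{defi}

With $x=T_U(u)/p_U(u)$ and $y=T_L(u)/p_L(u)$, we have $\M_n(u)=\sqrt n\,(x-y)$.
If $x,y>0$, then $\A_n(u)=\sqrt n\,(\log x-\log y)$, and the mean value theorem gives
\begin{equation}
\A_n(u)=\frac{\M_n(u)}{\theta_n(u)}
\quad\mbox{for some $\theta_n(u)$ between } \frac{T_U(u)}{p_U(u)} \mbox{ and } \frac{T_L(u)}{p_L(u)}. \label{eq:mvt}
\end{equation}
Both ratios tend to one, so it remains to study $\M_n$.
Two facts about a single observation are enough; they are proved in Section~\ref{sec:pl}.

\begin{lem} \label{lem:xi}
For $u\le v$ in $I$, the following hold:
\begin{itemize}
\item[(i)] $\E[\xi_i(u)]=0$ and $\E[\xi_i(u)\xi_i(v)]=\tau(v)$;
\item[(ii)] $\E[\xi_i(u)\mid \xi_i(w),\ v\le w\le 0.5]=\xi_i(v)$.
\end{itemize}
\end{lem}

Property (i) shows that $\M_n$ has the covariance function (\ref{eq:cov}) exactly, for every $n$.
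Property (ii) says that $\xi_i$ is a reverse martingale, that is, a martingale as $u$ decreases.

\subsection{The limit of $\A_n(u)$}

For $a\in I$, let $\ell^\infty[a,0.5]$ be the space of bounded functions on $[a,0.5]$ with the supremum norm $\|\cdot\|$.
Weak convergence of $X_n$ to $X$ in this space means that $\E^*f(X_n)\to\E f(X)$ for every bounded Lipschitz function $f$, where $\E^*$ is outer expectation (van der Vaart, 1998, Lemma~18.9).
To regard $\A_n$ as an element of this space, we replace its infinite values by zero.
This changes the path only if $T_L(a)T_U(a)=0$, an event whose probability tends to zero.

The next result is Theorem~4 of Kato et al.\ (2020), with the mode of convergence made explicit.
Section~\ref{sec:pt} contains its proof.

\begin{thm} \label{thm:main}
For every copula $C$, the process $\{\A_n(u) : u\in I\}$ converges weakly, as $n\to\infty$, to the centered Gaussian process $\A$ with covariance function (\ref{eq:cov}), in both of the following senses:
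\begin{itemize}
\item[(i)] $(\A_n(u_1),\ldots,\A_n(u_m))\xrightarrow{d}(\A(u_1),\ldots,\A(u_m))$ for all $m\ge1$ and $u_1,\ldots,u_m\in I$;
\item[(ii)] $\A_n$ converges weakly to $\A$ in $\ell^\infty[a,0.5]$ for every $a\in I$.
\end{itemize}
\end{thm}

The original statement does not name a topology, and its proof establishes (i).
Part (ii) is weak convergence on the whole of $I$ for the topology of uniform convergence on compact sets.
It also gives convergence in each Skorokhod space $D[a,0.5]$, because the Skorokhod distance is at most the uniform one.

The supremum norm over all of $I$ cannot be used.
Indeed $\tau(u)\to\infty$ as $u\downarrow u_0$, and $W$ is almost surely unbounded.
Hence $\A$, and any process with the same finite-dimensional distributions, is almost surely unbounded on the rational points of $I$.

\section{Comparison with other proofs} \label{sec:comp}

\subsection{Comparison with the original proof}

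Kato et al.\ (2020) begin with a lemma giving seven formulas for the means, variances and covariances of $T_L$ and $T_U$.
They assemble a $4\times4$ covariance matrix, multiply it on both sides by a $4\times2$ gradient matrix, and simplify.
This settles the case of two indices, and the case of $m$ indices is said to be similar.

The centering terms in those covariances all cancel at the end.
In our proof they never arise, because $\xi_i(u)$ has mean $1-1=0$.
The moment lemma and the matrix product are replaced by the single identity (\ref{eq:prod}), which serves for every $m$.
This identity and (\ref{eq:mvt}) are the only calculations in part (i).
The martingale property is needed only for the stronger part (ii).

The statements of Koike et al.\ (2024, Theorem~3 and Remark~5) allow the two tail events to overlap.
They are finite-dimensional, and so do not give (ii).

\subsection{An alternative proof based on Donsker's theorem}

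The textbook route to (ii) applies Donsker's theorem for empirical processes to the two families of squares.
One then checks that the log ratio is Hadamard differentiable, invokes the functional delta method, and computes the covariance of the transformed Brownian bridge (see van der Vaart, 1998, Chapters~19 and~20, for these tools).
That route leaves the control of the paths inside Donsker's theorem.
Even the elementary proof of that theorem by Marckert (2008) needs the invariance principle for random walks and a coupling with a conditioned Poisson walk.

Here the paths are controlled directly, with one grid that does not depend on $n$ and the fourth moment of an iid sum.
There is no chaining, coupling or compactness argument.

\section{Discussion} \label{sec:disc}

We have seen that the theorem of Kato et al.\ (2020) reduces to two properties of a single observation.
The same properties explain why the limit is a Brownian motion run on the clock $1/p_L+1/p_U$.

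The proof uses only that each family of squares is nested, that the two families are disjoint up to a null set, and that their probabilities are continuous.
It therefore applies equally to the cubes $[0,u]^d$ and $[1-u,1]^d$ of a $d$-variate copula.
Like the original theorem, it concerns a sample from the copula itself.
The rank-based sample analogue of Kato et al.\ (2020) has dependent summands and is not treated here.

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplementary Material}

Besides the law of large numbers, the central limit theorem for bounded iid vectors and Slutsky's lemma, we use two standard results.
\begin{itemize}
\item \textit{Glivenko--Cantelli theorem} (van der Vaart, 1998, Theorem~19.1). The empirical distribution function of iid real random variables converges to their distribution function uniformly, almost surely.
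\item \textit{Doob's inequality} (Durrett, 2019, Section~4.4). A martingale $Y_0,\ldots,Y_r$ satisfies $\E[\max_j Y_j^4]\le(4/3)^4\,\E[Y_r^4]$.
\end{itemize}
Neither is needed for Theorem~\ref{thm:main}(i).

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:xi}} \label{sec:pl}

\begin{proof}
We drop the subscript $i$.

(i) Clearly $\E[\xi(u)]=1-1=0$.
Squares in the same corner are nested and squares in opposite corners are disjoint, so
\begin{equation}
\xi(u)\xi(v)=\frac{R(u)}{p_U(u)\,p_U(v)}+\frac{L(u)}{p_L(u)\,p_L(v)}. \label{eq:prod}
\end{equation}
The expectation of this is $1/p_U(v)+1/p_L(v)=\tau(v)$.

(ii) If $\xi(v)=0$, then $\xi(u)=0$.
On the event $\{\xi(v)>0\}=\{R(v)=1\}$ we have $\xi(w)=1/p_U(w)$ for all $w\ge v$, so this event is an atom of the conditioning $\sigma$-field.
The mean of $\xi(u)$ over this atom is
$$
\frac{p_U(u)}{p_U(v)}\cdot\frac{1}{p_U(u)}=\frac{1}{p_U(v)}=\xi(v).
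$$
In the same way $\{\xi(v)<0\}$ is an atom, over which the mean is $-1/p_L(v)=\xi(v)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}} \label{sec:pt}

\begin{proof}[Proof of (i)]
By Lemma~\ref{lem:xi}(i) and the central limit theorem,
\begin{equation}
(\M_n(u_1),\ldots,\M_n(u_m))\xrightarrow{d}(\A(u_1),\ldots,\A(u_m)). \label{eq:clt}
\end{equation}
By the law of large numbers, almost surely (\ref{eq:mvt}) holds at each $u_j$ for all large $n$, and $\theta_n(u_j)\to1$.
Slutsky's lemma gives (i).
\end{proof}

\begin{proof}[Proof of (ii)]
We may assume $a<0.5$.
Take a grid $a=t_0<\cdots<t_k=0.5$ and put
$$
\delta_j=\tau(t_{j-1})-\tau(t_j), \qquad \varepsilon=\Bigl\{10\,\tau(a)\max_j\delta_j\Bigr\}^{1/4}.
$$
Since $\tau$ is uniformly continuous on $[a,0.5]$, a fine grid makes $\varepsilon$ as small as we wish.
For a path $X$, let $\pi X$ be the step function equal to $X(a)$ at $a$ and to $X(t_j)$ on $(t_{j-1},t_j]$.

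Let $X$ be $\M_n$ or $\A$.
In both cases $X$ is a reverse martingale with right-continuous paths.
For $\M_n$ this follows from Lemma~\ref{lem:xi}(ii) and the independence of the observations, and for $\A$ from the monotonicity of $\tau$.
Apply Doob's inequality to $X(u)-X(t_j)$ as $u$ decreases from $t_j$ to $t_{j-1}$ through a finite set, and let that set increase to a dense one.
Summing over $j$ gives
\begin{equation}
\E\|X-\pi X\|^4\le\Bigl(\frac43\Bigr)^4\sum_{j=1}^k\E\{X(t_{j-1})-X(t_j)\}^4. \label{eq:doob}
\end{equation}
For $X=\A$, the $j$th expectation on the right is $3\delta_j^2$.
For $X=\M_n$, Lemma~\ref{lem:xi}(i) shows that the bounded variable $\eta_j=\xi_1(t_{j-1})-\xi_1(t_j)$ has mean $0$ and variance $\delta_j$.
The $j$th expectation is therefore
$$
\frac{n\,\E[\eta_j^4]+3n(n-1)\,\delta_j^2}{n^2}\longrightarrow 3\delta_j^2 \qquad (n\to\infty).
$$
Since $3(4/3)^4<10$ and $\sum_j\delta_j^2\le\tau(a)\max_j\delta_j$, the bound (\ref{eq:doob}) and Jensen's inequality yield
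$$
\E\|\A-\pi\A\|\le\varepsilon, \qquad \limsup_{n\to\infty}\E\|\M_n-\pi\M_n\|\le\varepsilon.
$$

Now let $f$ be a bounded function on $\ell^\infty[a,0.5]$ with Lipschitz constant $1$. Then
$$
|\E^*f(\M_n)-\E f(\A)|\le\E\|\M_n-\pi\M_n\|+|\E f(\pi\M_n)-\E f(\pi\A)|+\E\|\A-\pi\A\|.
$$
The middle term tends to zero by (\ref{eq:clt}), because $f(\pi X)$ is a bounded continuous function of $X(t_0),\ldots,X(t_k)$.
The upper limit of the left side is thus at most $2\varepsilon$ for every grid, and hence is zero.
So $\M_n$ converges weakly to $\A$, and in particular $\|\M_n\|$ is bounded in probability.

Finally, $T_L$ and $T_U$ are the empirical distribution functions of $\max(U_{1i},U_{2i})$ and $1-\min(U_{1i},U_{2i})$.
They converge uniformly to $p_L$ and $p_U$ almost surely by the Glivenko--Cantelli theorem, and these limits are bounded away from zero on $[a,0.5]$.
Hence, almost surely, (\ref{eq:mvt}) holds throughout $[a,0.5]$ for all large $n$, and $\|1/\theta_n-1\|\to0$.
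Whenever (\ref{eq:mvt}) holds throughout the interval,
$$
\|\A_n-\M_n\|\le\|\M_n\|\,\|1/\theta_n-1\|.
$$
Therefore $\|\A_n-\M_n\|\to0$ in probability.
As $f$ is bounded and Lipschitz, $\E^*f(\A_n)-\E^*f(\M_n)\to0$, which proves (ii).
\end{proof}

\end{document}
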